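\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Sfac}{S_{\mathrm{fac}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bX}{\mathbf X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Proving the Entropy Dominance and Atomization Principle from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does splitting a bounded count into independent parts never lower the
total entropy, and why is the largest total reached by parts that cannot be
split again? Klich established these facts, along with an exact formula for the
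gain and its equality case, using the calculus of Shannon entropy and the
finiteness of a poset of polynomial factorizations.

We prove the whole theorem by averaging one conditional probability and making
one extremal choice. The only theorem invoked is that a continuous function on
a nonempty compact set has a maximum. No entropy identity is assumed, and roots,
unique factorization and finiteness of the poset are not needed. The argument
also shows that, in bounded degree, the factorization entropy is upper
semicontinuous.
\end{abstract}

\section{Introduction}

The law of a count $X$ with values in $\{0,\ldots,N\}$ is recorded by its
generating polynomial
\[
  P(z)=\sum_{n=0}^N \Pr(X=n)\,z^n .
\]
Adding independent counts multiplies these polynomials. The ways of producing
this law from independent hidden counts are therefore the factorizations
$P=P_1\cdots P_m$ into generating polynomials. Each has a total entropy
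$\sum_jH(P_j)$, and one may ask:
\begin{quote}
How does the total entropy of the hidden counts compare with that of their sum,
and where is it largest?
\end{quote}

The decomposition of probability laws is a classical subject
\cite{Khinchin,LO}, and Briggs studied the polynomial case in connection with
ligand binding \cite{Briggs}. Klich introduced the entropy problem and answered
the question with his \emph{entropy dominance and atomization principle}
\cite[Theorem~3.2]{Klich}, restated as Theorem~\ref{thm:main} below. Subsequent
papers treat tests of decomposability \cite{GL} and approximation of the uniform
law by convolutions \cite{MM}. We know of no other proof of the full principle.

\paragraph{Physical motivation}
Charge and photon detectors typically report a total and leave the contributing
channels unresolved \cite{Klich}. The principle identifies the information lost
in this way when the channels are independent. It also says that the greatest
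loss compatible with the data occurs for indecomposable channels.

\medskip
Klich's proof is already brief, so what we save is mainly the supporting theory.
There are three simplifications.
\begin{enumerate}[leftmargin=2em]
\item The original argument quotes additivity of entropy under independence, the
chain rule, and the nonnegativity of conditional entropy together with its
vanishing criterion. Here the identity, the inequality and the equality case
are all read off from the single formula \eqref{eq:key}.

\item The original treats a refinement by iterating two-factor splittings. Here
it is treated in one sum.

\item The original proves that the poset of factorizations is finite by
grouping the irreducible real factors of $P$ \cite[Remark~2.6]{Klich}, and then
extends each factorization to a maximal one. Here we maximize over a compact set
and take a longest maximizer. The extreme value theorem thus replaces the
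factorization theory of $\mathbb R[z]$.
\end{enumerate}

The individual devices are standard, and our contribution is their arrangement
into a complete proof. The inequality for a single sum is textbook material
\cite[Problems~2.4 and~2.14]{CT}. Our averaging step is the computation that
underlies the chain rule. It is the information-loss formula of Baez, Fritz and
Leinster \cite[Eq.~(5)]{BFL}, see also \cite[Lemma~10.1.12]{Leinster}, carried
out directly for a product measure. Compactness of families of factors is a
familiar tool in the arithmetic of probability laws \cite{LO}.

Section~2 fixes the terminology, and Section~3 contains the theorem and its
entire proof. Section~4 records a by-product of the compactness argument, and
Section~5 lists two questions.

\section{Positive probability polynomials}

We use the vocabulary of \cite{Klich}. The convention $P(0)>0$ adopted there
will not be needed.

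\begin{definition}[Probability polynomial]
A \emph{probability polynomial} has nonnegative coefficients that add up to
one. Those of degree at most $N$ form a compact simplex
$\Delta_N\subset\mathbb R^{N+1}$.
\end{definition}

\begin{definition}[Positive factorization and atom]
Let $P$ be a nonconstant probability polynomial. A \emph{positive
factorization} of $P$ is an unordered list $F=(P_1,\ldots,P_m)$ of nonconstant
probability polynomials, with repetitions allowed, whose product is $P$. Its
\emph{length} $m$ is at most $\deg P$. The set of these lists is
$\mathcal F_+(P)$. If its only member is $(P)$, then $P$ is a \emph{positive
atom}.
\end{definition}

\begin{definition}[Refinement order]
We say that $G$ \emph{refines} $F=(P_1,\ldots,P_m)$, written $F\preceq G$, when
$G$ results from replacing each $P_j$ by some $G_j\in\mathcal F_+(P_j)$.
\end{definition}

A refinement of $F$ other than $F$ itself is longer than $F$. It exists exactly
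when some factor of $F$ is not an atom. The maximal elements of
$\mathcal F_+(P)$ are thus the factorizations into atoms, called \emph{maximal
atomizations}.

\section{Factorization entropy}

For random variables with finitely many values, entropy and conditional entropy
are defined by
\begin{align*}
  H(Y)&=-\sum_y\Pr(Y=y)\log\Pr(Y=y),\\
  H(Y\mid Z)&=-\sum_{y,z}\Pr(Y=y,\,Z=z)\log\Pr(Y=y\mid Z=z),
\end{align*}
where outcomes of probability zero are omitted. If $Y$ has generating
polynomial $Q$, we put $H(Q)=H(Y)$. This is a continuous function on $\Delta_N$,
because $t\log t\to0$ as $t\downarrow0$, and $H(1)=0$.

\begin{definition}[Factorization entropy]
For $F=(P_1,\ldots,P_m)\in\mathcal F_+(P)$, set
\[
  S(F)=\sum_{j=1}^mH(P_j),
  \qquad
  \Sfac(P)=\sup_{F\in\mathcal F_+(P)}S(F).
\]
\end{definition}

We write a supremum so that the existence of the maximum is part of what is
proved.

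\begin{theorem}[Entropy dominance and atomization principle \cite{Klich}]
\label{thm:main}
Let $P$ be a nonconstant probability polynomial and
$F=(P_1,\ldots,P_m)\in\mathcal F_+(P)$. Let $\bX=(X_1,\ldots,X_m)$ have
independent coordinates with generating polynomials $P_1,\ldots,P_m$, and put
$X=X_1+\cdots+X_m$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
  \sum_{j=1}^mH(X_j)-H(X)=H(\bX\mid X)\ge0,
\]
and this quantity is zero exactly when $x\mapsto x_1+\cdots+x_m$ is injective
on $A=\supp X_1\times\cdots\times\supp X_m$.
\item Every refinement $G$ of $F$ satisfies $S(F)\le S(G)$.
\item The supremum $\Sfac(P)$ is attained at a maximal atomization. It is
therefore the maximum of $S$ over the maximal atomizations of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q_j$ be the law of $X_j$ and $p$ the law of $X$. If $x\in A$ has sum
$n$, then
\begin{equation}
  \Pr(\bX=x\mid X=n)=\frac{q_1(x_1)\cdots q_m(x_m)}{p(n)}.
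  \label{eq:key}
\end{equation}
Take $-\log$ and average over $x\in A$ with the positive weights $\Pr(\bX=x)$.
The left side gives $H(\bX\mid X)$. The right side gives $\sum_jH(X_j)-H(X)$,
since $x_j$ has law $q_j$ and $n$ has law $p$. The probability \eqref{eq:key} is
at most $1$, and equals $1$ exactly when no other point of $A$ has sum $n$. So
the average is nonnegative, and is zero exactly when addition is injective.

(ii) If $G$ replaces each $P_j$ by $G_j$, then (i) applied to each $G_j$ gives
\[
  S(F)=\sum_jH(P_j)\le\sum_jS(G_j)=S(G).
\]

(iii) Let $N=\deg P$. Up to order and padding by factors $1$, the positive
factorizations of $P$ are the points of the nonempty compact set
\[
  \bigl\{(Q_1,\ldots,Q_N)\in(\Delta_N)^N:\ Q_1\cdots Q_N=P\bigr\}.
\]
There $S=\sum_iH(Q_i)$ is continuous, so it has a maximum. Among the maximizers
in $\mathcal F_+(P)$, whose lengths are at most $N$, choose a longest one. It has
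no proper refinement, since by (ii) that would be a longer maximizer.
\end{proof}

\begin{example}[Strict inequality]
Split $(1-\nu+\nu z)^m$ into its linear factors, where $0<\nu<1$ and $m\ge2$.
The probability \eqref{eq:key} is $\binom mn^{-1}$, so the entropy gain is
$\mathbb E\log\binom mX>0$.
\end{example}

\begin{example}[Equality]
The polynomial $\frac14(1+z+z^2+z^3)$ has two positive factorizations, the
trivial one and $\bigl(\frac{1+z}2,\frac{1+z^2}2\bigr)$. Both have entropy
$\log4$. A maximizer therefore need not be an atomization, which is why the
proof chooses a longest one.
\end{example}

\section{Structural results}

A measured law is often known only to lie in some closed set. There may then be
infinitely many compatible factorizations, but compactness still applies. Put
$\Sfac(1)=0$.

\begin{corollary}[Semicontinuity]
For each $N\ge1$, the function $\Sfac$ is upper semicontinuous on $\Delta_N$. If
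$C\subset\Delta_N$ is closed and nonempty and $1\notin C$, then $S$ attains its
supremum over $\bigcup_{P\in C}\mathcal F_+(P)$ at a maximal atomization.
\end{corollary}

\begin{proof}
For real $t$, Theorem~\ref{thm:main}(iii) shows that
$\{P\in\Delta_N:\Sfac(P)\ge t\}$ is the image under multiplication of the
compact set
\[
  \Bigl\{(Q_1,\ldots,Q_N)\in(\Delta_N)^N:\
  Q_1\cdots Q_N\in\Delta_N,\ \sum_iH(Q_i)\ge t\Bigr\}.
\]
It is therefore closed, which is upper semicontinuity. Hence $\Sfac$ has a
maximum on the compact set $C$, and we apply Theorem~\ref{thm:main}(iii) at a
point where it is reached.
\end{proof}

\begin{example}[Failure of continuity]
Let
\[
  P_\epsilon(z)=\tfrac14\bigl[(1+\epsilon)+2(1-\epsilon)z+(1+\epsilon)z^2\bigr].
\]
For $0<\epsilon<1$ the discriminant is negative, so $P_\epsilon$ is an atom.
Thus $\Sfac(P_\epsilon)=H(P_\epsilon)\to\frac32\log2$ as $\epsilon\downarrow0$.
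The limit $P_0=\bigl(\frac{1+z}2\bigr)^2$ has $\Sfac(P_0)=2\log2$.
\end{example}

\section{Open problems}

The argument leaves two questions untouched.
\begin{enumerate}[leftmargin=2em]
\item Describe the points of $\Delta_N$ at which $\Sfac$ is continuous.
\item Klich asks for a theory of unbounded counts \cite{Klich}. The bound on
length used in (iii) is then lost. If the supremum of $S$ is finite, must it be
attained by a finite or countable product of atoms?
\end{enumerate}

\section{Conclusion}

Entropy dominance holds because a hidden outcome is never more likely than the
sum it produces. Atomization holds because a longest optimal factorization
cannot be refined. Together with the compactness of the simplex, these two
observations give Klich's theorem in full.

\begin{thebibliography}{9}

\bibitem{Khinchin}
A.~Ya. Khinchin, On the arithmetic of distribution laws (in Russian),
Byull. Moskov. Gos. Univ. Sekt. A 1 (1) (1937) 6--17.

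\bibitem{LO}
Yu.~V. Linnik, I.~V. Ostrovskii, \emph{Decomposition of Random Variables and
Vectors}, American Mathematical Society, 1977.

\bibitem{Briggs}
W.~E. Briggs, Zeros and factors of polynomials with positive coefficients and
protein-ligand binding, Rocky Mountain J. Math. 15 (1985) 75--89.

\bibitem{Klich}
I.~Klich, On factorizing aggregate counting distributions into independent
latent processes, arXiv:2607.14409 (2026).

\bibitem{GL}
C.~Gouri\'eroux, Y.~Lu, Decomposability of bounded count distributions and
determinantal point processes, arXiv:2612.48885 (2026).

\bibitem{MM}
N.~Metya, S.~Mukherjee, Approximate uniformity in finite convolution models,
arXiv:2609.38243 (2026).

\bibitem{CT}
T.~M. Cover, J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{BFL}
J.~C. Baez, T.~Fritz, T.~Leinster, A characterization of entropy in terms of
information loss, Entropy 13 (2011) 1945--1957; arXiv:1106.1791.

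\bibitem{Leinster}
T.~Leinster, \emph{Entropy and Diversity: The Axiomatic Approach}, Cambridge
University Press, 2021; arXiv:2012.02113.

\end{thebibliography}

\end{document}
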